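\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A Shallow Ritz Solver of Nearly Linear Cost\\ for Diffusion-Reaction Problems on Convex Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

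\begin{abstract}
This paper concerns the shallow Ritz method for diffusion-reaction problems on a convex polytope of any fixed dimension. For a ReLU neural network with $n$ neurons, we prove that the dense and ill-conditioned system for the linear parameters can be solved to relative accuracy $\delta$ by a randomized method using $n\,(L+\log\delta^{-1})^{O(1)}$ operations, where $L$ is the number of bits per non-linear parameter. The breaking hyperplanes are arbitrary: they may cross, cluster, or cut thin pieces off the domain. Two obstacles are absent in one dimension: (1) the hyperplanes have no linear order and create up to $O(n^d)$ cells, and (2) no local basis is available. The first is removed by a sparse factorization of the mass and stiffness matrices. The second is removed by an inequality that limits the cancellation within a cluster of neurons in terms of its cardinality alone.

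As a consequence, a sufficiently smooth solution can be computed to energy error $\tau$ in $\tau^{-2d/(d+1)}$ operations, up to logarithms. For every $d\ge2$, this is asymptotically less than the number of unknowns needed by linear finite elements on quasi-uniform meshes.
\end{abstract}

\section{Introduction}

A shallow ReLU neural network (NN) is a continuous piecewise linear function whose mesh is an arrangement of movable hyperplanes. Such functions can approximate solutions of partial differential equations with far fewer parameters than linear finite elements \cite{LMXapprox}. Fewer parameters do not automatically mean less work, however. The neurons have global support, so the Ritz method leads to a dense and ill-conditioned linear system, and this system changes whenever the hyperplanes move.

In one dimension, the difficulty was resolved by Cai, Doktorova, Falgout, and Herrera. They showed that the stiffness matrix has a tri-diagonal inverse \cite{CDFH1}, and they factorized the sum of the stiffness and mass matrices so that it can be inverted in $O(n)$ operations for any $n$ breakpoints \cite{CDFH2}. This is the linear step of their damped block Newton method; see \cite{CH} for semi-linear equations. The paper \cite{CDFH2} closes by calling for comparable solvers in higher dimensions.

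Much less is known for $d\ge2$. Sharp condition numbers have been obtained for quasi-uniform neurons on the sphere \cite{LMXcond}, and for quasi-uniform neurons multiplied by a smooth interior cutoff \cite{LMXgeom}. Mao, Xu, and Xu \cite{MXX} report severe ill-conditioning in computations and point out that optimal preconditioners are available only in one dimension. On polygons, the Ritz energy is integrated exactly in \cite{BBMPZ} by visiting all $n^2$ pairs of neurons. Fast solvers for kernel matrices, such as \cite{SSO}, rely on the kernel being the Green's function of an elliptic operator. The present kernel has a different structure: it can be non-smooth wherever two hyperplanes meet an edge of the domain at the same point, however different the hyperplanes are. We know of no earlier solver with a subquadratic cost bound for the shallow Ritz system in any dimension $d\ge2$.

This paper gives a solver of nearly linear cost on convex polytopes of every fixed dimension (Theorem~\ref{t:main}). As in \cite{CDFH2}, no condition is placed on the distribution of the neurons, and the system being solved is the exact Ritz system of the boundary value problem. There are two new ingredients.

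The first is algebraic. The volume that two half-spaces cut from a simplex is a sum, over the edges, of one-dimensional stiffness entries multiplied by Cauchy-type factors. This gives a factorization of the mass and stiffness matrices, to any accuracy, with polylogarithmically many entries per row (Theorem~\ref{t:fact}). One Gauss--Seidel correction then has polylogarithmic cost, although the matrix is dense. The edge formula is a form of Micchelli's recurrence for simplex splines \cite{Mi}, and its factors are expanded as in the fast multipole method \cite{GR}. In the plane, Moroz and Aronov \cite{MA} used related algebraic summation to integrate the product of two piecewise linear functions without overlaying their meshes.

The second is analytic. Neurons can cancel almost completely inside the domain while remaining large outside it. We prove that a cluster of $N$ neurons can hide its total coefficient in this way by at most a factor $N$, up to logarithms, whatever its geometry (Lemma~\ref{l:cluster}). It follows that differences of nearby neurons, arranged like a hierarchical basis \cite{Ys} and weighted by the cardinalities of their clusters, control the energy norm (Theorem~\ref{t:frame}). These weights have nearly linear sum, and this sum governs the number of steps of accelerated randomized Gauss--Seidel iteration \cite{AQRY,NS}. The general plan of combining cheap random corrections with a data structure is borrowed from solvers for graph Laplacians \cite{KOSZ,LS}.

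Section~\ref{s:ritz} sets up the discretization and states the main theorem. The factorization is derived in Section~\ref{s:mass}, and the frame of neuron differences is studied in Section~\ref{s:frame}. Section~\ref{s:method} presents the solver and completes the proof. Section~\ref{s:work} relates work to accuracy.

\section{Shallow Ritz Method on a Polytope}\label{s:ritz}

Let $d\ge2$, and let $\Omega\subset\R^d$ be a bounded open convex polytope with rational vertices $v_1,\dots,v_\nu$. We consider
\begin{equation}\label{pde}
-\nabla\cdot(a\nabla u)+ru=f\quad\text{in }\Omega,
\end{equation}
where $a\ge a_0>0$, $r\ge0$, and $f$ are piecewise polynomials on a fixed triangulation with rational vertices. For a fixed $\gamma\ge0$, put
\[
a(u,v)=\int_\Omega(a\nabla u\cdot\nabla v+ruv)\,dx+\gamma\int_{\partial\Omega}uv\,dS,
\qquad J(v)=\tfrac12a(v,v)-\int_\Omega fv\,dx .
\]
The solution $u$ minimizes $J$ over a space $\cH$. Two treatments of the boundary are covered.
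\begin{itemize}
\item[(N)] \emph{Neumann, Robin, or penalized conditions.} Here $\cH=H^1(\Omega)$ and $\beta\equiv1$, and we assume $\gamma>0$ or $\int_\Omega r>0$.
\item[(D)] \emph{Exact Dirichlet conditions}, imposed as in \cite{BBMPZ}. Here $\cH=H^1_0(\Omega)$ and $\beta=\prod_F\ell_F$, where $F$ runs over the facets, and the affine function $\ell_F$ vanishes on $F$ and is positive in $\Omega$.
\end{itemize}
In both cases the energy norm $\|\cdot\|_a$ is equivalent to the $H^1$ norm on $\cH$. The constants $c$, $C$, and those implied by $\lesssim$ and $\asymp$ depend only on these fixed data. They never depend on the neurons.

Let $\sigma(t)=\max\{0,t\}$, and let $H$ be the indicator function of $(0,\infty)$. The non-linear parameters are the coefficients of affine functions $\ell_1,\dots,\ell_n$. We assume that they are integers of absolute value at most $2^L$, with $L\ge2$. Since $\sigma$ is homogeneous, this covers all parameters stored in fixed-point format. The trial space is
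\[
V=\beta\cdot\operatorname{span}\{1,x_1,\dots,x_d,\sigma(\ell_1),\dots,\sigma(\ell_n)\}\subset\cH .
\]
Because $\sigma(\ell)-\sigma(-\ell)=\ell$, a neuron can be deleted without changing $V$ if its breaking hyperplane $\Gamma_i=\{\ell_i=0\}$ misses $\Omega$ or repeats an earlier one. Repetitions are found by sorting. We therefore assume that the $\Gamma_i$ are distinct and meet $\Omega$. In particular, $n\le2^{CL}$.

The Ritz approximation $u_n$ minimizes $J$ over $V$. Its vector $\bc\in\R^{n+d+1}$ of linear parameters solves
\begin{equation}\label{system}
\cA\,\bc=\cF,
\end{equation}
where $\cA$ is the matrix of $a(\cdot,\cdot)$ in the above basis. A single entry of $\cA$ or $\cF$ costs $O(1)$ operations, since it is an integral of polynomials over polytopes of bounded complexity. Throughout, an operation is an exact arithmetic operation, a comparison, an evaluation of an elementary function, or a random draw.

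\begin{theorem}\label{t:main}
Let $0<\delta<1/2$. For all non-linear parameters as above and every right-hand side $\cF$, Algorithm~\ref{alg} uses at most
\[
C\,n\,\bigl(L+\log\delta^{-1}\bigr)^{C}
\]
operations, including its setup. It returns the linear parameters of a function $\tilde u_n\in V$ with
\[
\E\,\|\tilde u_n-u_n\|_a^2\le\delta^2\|u_n\|_a^2,
\]
where $u_n\in V$ is given by the exact solution of \eqref{system}.
\end{theorem}

The expectation refers only to the random choices of the algorithm. By Markov's inequality, the relative error is at most $\sqrt\delta$ with probability at least $1-\delta$.

We begin with a crude bound on the conditioning. It will enter the cost only through its logarithm.

\begin{lemma}\label{l:crude}
If $v\in V$ has linear parameters $\bc$, then $2^{-CL}\|v\|_a\le|\bc|_1\le2^{CL}\|v\|_a$.
\end{lemma}

\begin{proof}
The first inequality is clear. For the second, fix $i$. The function $\ell_i$ takes both signs at the vertices, and its non-zero values there have size $\gtrsim1$. Join a fixed interior point of $\Omega$ to a vertex on the other side of $\Gamma_i$. By convexity, the segment meets $\Gamma_i$ at the center of a ball in $\Omega$ of radius $3\rho\ge2^{-CL}$. Let $\Delta\subset\Gamma_i$ be the concentric disc of radius $\rho$.

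For $j\ne i$, integrality shows that the restriction of $\ell_j$ to $\Gamma_i$ either has a gradient of length at least $2^{-CL}$ or is a constant of size at least $2^{-CL}$. Hence $\{|\ell_j|\le\varepsilon\}$ occupies a fraction at most $2^{CL}\varepsilon$ of $\Delta$. Since $n\le2^{CL}$, some ball centered on $\Delta$, with radius between $2^{-CL}$ and $\rho$, meets no other hyperplane. On this ball $\beta\ge2^{-CL}$, and $v/\beta$ equals $c_i\sigma(\ell_i)$ plus an affine function. Scaling gives $|c_i|\le2^{CL}\|v\|_{L^2(\Omega)}$. The $d+1$ remaining parameters are then bounded by the triangle inequality.
\end{proof}

\section{Mass and Stiffness Matrices}\label{s:mass}

This section reduces the entries of $\cA$ to one-dimensional quantities and deduces a sparse factorization.

\subsection{Reduction to the Edges}

For $q\ge2$, let $\lambda$ be uniformly distributed on the simplex $\{\lambda\in[0,1]^q:\sum_j\lambda_j=1\}$. For $\xi,\xi'\in\R^q$, define
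\[
P_q(\xi,\xi')=\operatorname{Prob}(\lambda\cdot\xi>0,\ \lambda\cdot\xi'>0).
\]
Thus $P_2$ is the length of the intersection of two subintervals of $[0,1]$, which is an entry of the one-dimensional stiffness matrix of \cite{CDFH1}, up to sign.

\begin{lemma}\label{l:edge}
Put $p_j=(\xi_j,\xi_j')\in\R^2$. If no three of the points $0,p_1,\dots,p_q$ are collinear, then
\begin{equation}\label{edge}
P_q(\xi,\xi')=\sum_{j<k}P_2\bigl((\xi_j,\xi_k),(\xi_j',\xi_k')\bigr)
\prod_{l\ne j,k}\frac{\det(p_j,p_k)}{\det(p_j-p_l,\,p_k-p_l)} .
\end{equation}
\end{lemma}

\begin{proof}
Any two of the lines $\{\zeta\in\R^2:\zeta\cdot p_j=1\}$ meet in a point $\zeta_{jk}$, and no three are concurrent. The polynomial $\prod_{l\ne j,k}(1-\zeta\cdot p_l)$ vanishes at all these points except $\zeta_{jk}$. These $\binom q2$ polynomials are therefore a basis of the polynomials of degree at most $q-2$, as observed in \cite{CY}. Expanding the constant function gives
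\begin{equation}\label{cy}
1=\sum_{j<k}C_{jk}\prod_{l\ne j,k}(1-\zeta\cdot p_l),\qquad C_{jk}=\prod_{l\ne j,k}(1-\zeta_{jk}\cdot p_l)^{-1}.
\end{equation}
Moreover, $1-\zeta_{jk}\cdot p=\det(p_j-p,p_k-p)/\det(p_j,p_k)$, since both sides are affine in $p$ and agree at $0,p_j,p_k$. Hence $C_{jk}$ is the product in \eqref{edge}.

Let $Y_1,\dots,Y_q$ be independent standard exponential variables. Then $Y/\sum_jY_j$ is distributed as $\lambda$, so $P_q$ is the probability that $\sum_jY_jp_j$ lies in the open positive quadrant. This random vector has characteristic function $\prod_j(1-\mathrm i\zeta\cdot p_j)^{-1}$. By \eqref{cy} at $\mathrm i\zeta$, its law is the linear combination, with coefficients $C_{jk}$, of the laws of $Y_jp_j+Y_kp_k$. Evaluating on the quadrant proves \eqref{edge}.
\end{proof}

\subsection{Sparse Factorization}

Fix an integer $B\ge L$. We call a function $k(\xi,\xi')$ \emph{sparse} if
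\[
k(\xi,\xi')=\sum_\iota\Phi_\iota(\xi)\Psi_\iota(\xi'),
\]
where, for each $\xi$, the non-zero values $\Phi_\iota(\xi)$ and the bits of their labels $\iota$ can be listed in $B^C$ operations, and likewise for $\Psi$. Sums and products of boundedly many sparse functions are sparse; for a product, the labels are tuples of labels. The next lemma is the one-dimensional multipole construction.

\begin{lemma}\label{l:fmm}
There are sparse functions $k_1,k_2$ on $[-2^B,2^B]^2$ such that $k_1(s,s')$ is within $2^{-B}$ of $|s-s'|$ everywhere, and $k_2(s,s')$ is within $2^{-B}$ of $1/(s-s')$ whenever $|s-s'|\ge2^{-B}$.
\end{lemma}

\begin{proof}
Consider pairs $(I,I')$ of half-open dyadic intervals of equal length in $[2^{-B-1},2^B]$ whose closures are disjoint, while the closures of their parents meet. The squares $I\times I'$ are disjoint and cover all points of the domain with $|s-s'|\ge2^{-B}$. A given $s$ or $s'$ is involved in $O(B)$ pairs. Outside these squares set $k_1=k_2=0$.

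On $I\times I'$, let $k_1=|s-s'|$, which is affine there. If $\Delta$ is the difference of the midpoints, then $s-s'=\Delta-e$ with $|e|\le|\Delta|/2$ and $|\Delta|\ge2^{-B}$. Let $k_2=\Delta^{-1}\sum_{j=0}^{2B}(e/\Delta)^j$. Its error is at most $2^{-B}$. As a polynomial of degree $2B$, it is a sum of $2B+1$ products of a function of $s$ and a function of $s'$.
\end{proof}

\begin{theorem}\label{t:fact}
For every $B\ge L$ there is a symmetric matrix
\begin{equation}\label{fact}
\widetilde\cA=T_1T_2^T\qquad\text{with}\qquad\max_{i,j}|\widetilde\cA_{ij}-\cA_{ij}|\le2^{-B},
\end{equation}
where every row of $T_1$ and $T_2$ has at most $B^C$ non-zero entries. The rows belonging to a neuron are computed from that neuron alone in $B^C$ operations. The same holds for the mass and stiffness matrices separately.
\end{theorem}

\begin{proof}
The number $a(\beta\sigma(\ell),\beta\sigma(\ell'))$ is a fixed linear combination of products of a coefficient of $\ell$, a coefficient of $\ell'$, and an integral
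\[
\int_T\lambda^\kappa H(\ell)H(\ell').
\]
Here $T$ is a simplex of the triangulation or a boundary face of one, and $\lambda^\kappa$ is a monomial in its barycentric coordinates. List the $j$th vertex of $T$ exactly $\kappa_j+1$ times, and let $\xi,\xi'\in\R^q$ be the values of $\ell,\ell'$ on this list. Adding up $\kappa_j+1$ coordinates of a uniform point of a simplex, for each $j$, produces a density proportional to $\lambda^\kappa$. Hence the integral is a fixed multiple of $P_q(\xi,\xi')$, with $q$ bounded.

After clearing a fixed denominator, $\xi$ and $\xi'$ are integer vectors of size at most $2^{CL}$. We may assume that both are non-zero, since the indicator of this event is sparse. Replace
\[
\xi_j\ \text{by}\ \xi_j+\varepsilon j,\qquad\xi_j'\ \text{by}\ \xi_j'+\varepsilon j^2,\qquad\varepsilon=2^{-C_1B},
\]
with $C_1$ large. A non-zero integer vector satisfies $\operatorname{Prob}(|\lambda\cdot\xi|\le t)\lesssim t$, so $P_q$ changes by $O(\varepsilon)$. The determinant that tests three of the points $0,p_1,\dots,p_q$ for collinearity is now a quadratic polynomial in $\varepsilon$ with integer coefficients of size at most $2^{CL}$. Its leading coefficient is a non-zero Vandermonde determinant. Its absolute value is therefore at least $\varepsilon^2/2$, and Lemma~\ref{l:edge} applies. Also, $|\xi_j-\xi_l|\ge\varepsilon$ and $|\xi_j'-\xi_l'|\ge\varepsilon$ for $j\ne l$.

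We examine the factors in \eqref{edge}. The numerator $\xi_j\xi_k'-\xi_k\xi_j'$ is sparse. The denominator equals
\[
(\xi_k-\xi_l)(\xi_k'-\xi_l')(s-s'),\qquad s=\frac{\xi_j-\xi_l}{\xi_k-\xi_l},\quad s'=\frac{\xi_j'-\xi_l'}{\xi_k'-\xi_l'},
\]
where $|s|$, $|s'|$, and $|s-s'|^{-1}$ are at most $2^{CB}$. Finally, $P_2$ is the length of the intersection of intervals $[s_0,s_1]$ and $[s_0',s_1']$, possibly degenerate, determined by $\xi$ and $\xi'$ respectively. This length is
\[
\tfrac12\bigl(|s_1-s_0'|+|s_0-s_1'|-|s_0-s_0'|-|s_1-s_1'|\bigr).
\]
All factors are bounded by $2^{CB}$. Lemma~\ref{l:fmm}, with $B$ replaced by a large constant multiple, thus yields a sparse approximation of $a(\beta\sigma(\ell),\beta\sigma(\ell'))$ with error at most $2^{-B}$.

Use the labels as column indices of $T_1$ and $T_2$. The $d+1$ rows and columns of $\cA$ that belong to the affine part are computed exactly and add $2(d+1)$ columns to each factor. Replacing the product by its symmetric part doubles the number of entries per row.
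\end{proof}

If $T_2^T\bc$ is stored together with $\bc$, then changing one entry of $\bc$, or reading one entry of $\widetilde\cA\bc$, costs $B^C$ operations.

\section{A Frame of Neuron Differences}\label{s:frame}

In one dimension, differences of consecutive neurons are orthogonal in the diffusion energy. This section constructs a substitute for them.

Let $V_0=\beta\cdot\operatorname{span}\{1,x_1,\dots,x_d\}$, and let $\Pi$ be the $a$-orthogonal projection of $\cH$ onto $V_0^\perp$. For an affine function $\ell$ that changes sign in $\Omega$, define
\[
\varphi(\ell)=\frac{\Pi(\beta\sigma(\ell))}{\|\Pi(\beta\sigma(\ell))\|_a},\qquad
D(\ell)=\min\Bigl\{\max_{\overline\Omega}\ell,\ \max_{\overline\Omega}(-\ell)\Bigr\},\qquad
s(\ell)=\Bigl(\operatorname{arsinh}\frac{\ell(v_k)}{D(\ell)}\Bigr)_{k=1}^\nu .
\]
The function $\varphi(\ell)$ depends only on the hyperplane. The point $s(\ell)\in\R^\nu$ determines $\ell$ up to a positive factor, and $s(-\ell)=-s(\ell)$. The set
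\[
X=\{\pm s(\ell_i):1\le i\le n\}
\]
consists of $2n$ points of size $O(L)$. For $p=\pm s(\ell_i)$, write $\varphi_p=\varphi(\ell_i)$.

Let $j_*\ge0$ be the least integer such that distinct points of $X$ are more than $2^{-j_*}$ apart in the maximum norm; any larger integer of size $O(L)$ would serve equally well. A \emph{cell of level $j$}, for $0\le j\le j_*$, is a cube $Q=2^{-j}(g+[0,1)^\nu)$, $g\in\mathbb Z^\nu$, that meets $X$. Its representative $p(Q)$ is the first point of $X\cap Q$ in a fixed ordering of $X$. Write $Q'\sim Q$ if two cells have the same level and their indices satisfy $|g-g'|_\infty\le2$. Set
\[
N(Q)=\sum_{Q'\sim Q}\#(X\cap Q').
\]
Let $\cD(Q)$ be the list consisting of $\varphi_{p(Q)}$ and of all non-zero differences $\varphi_{p(Q)}-\varphi_{p(Q')}$ with $Q'\sim Q$, each scaled to unit energy norm.

\begin{theorem}\label{t:frame}
We have $j_*\lesssim L$, and every $v\in\Pi V$ satisfies
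\begin{equation}\label{frame}
\|v\|_a^2\lesssim L^{2\nu+13}\sum_QN(Q)^2\sum_{e\in\cD(Q)}a(v,e)^2,
\end{equation}
where $Q$ runs over the cells of all levels.
\end{theorem}

The essential feature is that $\sum_QN(Q)\lesssim nL$. The proof occupies the rest of this section.

\subsection{Local Coordinates}

A hyperplane may cut off a very small and elongated piece of $\Omega$. The next lemma rescales this piece to unit size, in the spirit of cap coverings \cite{BL}. In coordinates $(y,z)\in\R^{d-1}\times\R$, and for $\theta=(b,m)\in\R\times\R^{d-1}$, we write
\[
Z=\{|y|\le1,\ |z|\le1\},\qquad\ell_\theta=z-b-m\cdot y,\qquad\psi_\theta=\Pi(\beta\sigma(\ell_\theta)).
\]
Norms on $Z$ are taken with respect to $dy\,dz$.

\begin{lemma}\label{l:chart}
There is a constant $\rho\in(0,1]$ with the following property. For every affine $\ell_*$ with $\max_{\overline\Omega}\ell_*=1\le\max_{\overline\Omega}(-\ell_*)$, there are affine coordinates $x=x(y,z)$ and a number $E>0$ such that:
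\begin{itemize}
\item[(i)] $Z\subset\Omega$, $\sqrt E\,|\partial_zx|\lesssim1$, and $E\|\partial_zv\|_{L^2(Z)}^2\lesssim\|\beta v\|_a^2$ for all Lipschitz functions $v$.
\item[(ii)] If $|\theta|,|\theta'|\le\rho$, then
\[
\|\psi_\theta\|_a^2\asymp E,\qquad\|\psi_\theta-\psi_{\theta'}\|_a^2\lesssim E|\theta-\theta'|,\qquad|s(\ell_\theta)-s(\ell_{\theta'})|\lesssim|\theta-\theta'| .
\]
\item[(iii)] If $|s(\ell)-s(\ell_*)|\le\rho$, then $\ell$ is a positive multiple of some $\ell_\theta$ with $|\theta|\lesssim|s(\ell)-s(\ell_*)|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h=1/|\nabla\ell_*|\lesssim1$, $\bn=h\nabla\ell_*$, and $\cK=\{x\in\overline\Omega:\ell_*(x)\ge-1\}$. Shrinking $\Omega$ by the factor $2h/\operatorname{diam}\Omega$ toward a vertex where $\ell_*=1$ shows that $\cK$ contains a ball of radius $\gtrsim h$. By John's theorem, $x_0+\cE\subset\cK\subset x_0+d\,\cE$ for some point $x_0$ and some ellipsoid $\cE$ centered at zero. Hence $\cE$ contains the ball of radius $8c_0h$ about zero, for a constant $c_0>0$. The range of $\ell_*$ on $\cK$ is $[-1,1]$. Moving $x_0$ at most halfway toward a point of $\cK$ where $\ell_*=\pm1$, we find a point $o$ with
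\[
\ell_*(o)=0,\qquad o+\tfrac12\cE\subset\cK\subset o+2d\,\cE .
\]
Let $\Lambda$ map the unit ball of $\R^{d-1}$ linearly onto $\frac18(\cE\cap\bn^\perp)$, and set $x=o+\Lambda y+c_0hz\,\bn$. Then
\[
\ell_*=c_0z,\qquad2Z\subset\cK\subset\{|y|+|z|\le C\},\qquad|\nabla_xy|+|\nabla_xz|\lesssim h^{-1}.
\]
If $x\in\overline\Omega\setminus\cK$, then $o+(x-o)/|\ell_*(x)|\in\cK$. Consequently,
\begin{equation}\label{cone}
|y|\lesssim1+|z|\quad\text{on }\overline\Omega .
\end{equation}
Define $E=\beta(o)^2h^{-2}\,|\det\partial x/\partial(y,z)|$. Each $\ell_F$ is affine and non-negative on $2Z$, so $|\ell_F-\ell_F(o)|\le\ell_F(o)/2$ on $Z$. In both cases (N) and (D), it follows that
\begin{equation}\label{beta}
\beta\asymp\beta(o)\ \text{ on }Z,\qquad\beta+|\nabla_{y,z}\beta|\lesssim\beta(o)\ \text{ on }\cK .
\end{equation}

(i) The Jacobian is bounded because $Z\subset\Omega$, and $\partial_zx=c_0h\bn$. This gives $\sqrt E|\partial_zx|\lesssim1$ and, by \eqref{beta},
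\[
E\|\partial_zv\|^2_{L^2(Z)}\lesssim\|\beta\nabla v\|_{L^2(\Omega)}^2 .
\]
This settles case (N). In case (D), we have $\beta\nabla v=\nabla(\beta v)-v\nabla\beta$ and $|\nabla\beta|\lesssim\beta/\operatorname{dist}(\cdot,\partial\Omega)$. It remains to apply Hardy's inequality on convex domains \cite{MMP},
$\|g/\operatorname{dist}(\cdot,\partial\Omega)\|_{L^2}\le2\|\nabla g\|_{L^2}$ for $g\in H_0^1(\Omega)$, to $g=\beta v$.

(ii) For small $\rho$, \eqref{cone} gives $|\ell_\theta-z|\le\frac14(1+|z|)$ on $\overline\Omega$. Since $z<-2$ on $\Omega\setminus\cK$, the function $\sigma(\ell_\theta)$ vanishes there. On $\cK$, the difference $\sigma(\ell_\theta)-\sigma(\ell_{\theta'})$ and its $(y,z)$-gradient are $O(|\theta-\theta'|)$, except between the two hyperplanes. The exceptional set has $(y,z)$-measure $O(|\theta-\theta'|)$, and both quantities are bounded on it. Together with \eqref{beta}, this proves the second estimate. The bound $\|\psi_\theta\|_a^2\lesssim E$ follows in the same way. The reverse bound follows from (i), because $\partial_z(\psi_\theta/\beta)$ equals $H(\ell_\theta)$ minus a constant.

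Next, \eqref{cone} implies $|\ell_\theta-\ell_{\theta'}|\lesssim|\theta-\theta'|(1+|\ell_\theta|)$ on $\overline\Omega$. Both maxima in the definition of $D(\ell_\theta)$ are at least $1/2$, so their logarithms are Lipschitz in $\theta$. The first maximum is bounded. Hence $D(\ell_\theta)\asymp1$ is Lipschitz in $\theta$. The third estimate now follows from $\operatorname{arsinh}'(t)\lesssim(1+|t|)^{-1}$.

(iii) Normalize $D(\ell)=1$ and put $t=|s(\ell)-s(\ell_*)|\le1$. At every vertex, the mean value theorem for $\sinh$ gives
\[
|\ell-\ell_*|\le Ct(1+|\ell_*|)\le Ct(3-\ell_*).
\]
The left side is convex and the right side is affine, so the inequality between them holds on $\overline\Omega$. On $Z$ it gives $|\ell-c_0z|\lesssim t$. Thus the coefficients of $\ell-c_0z$ in the coordinates $(y,z)$ are $O(t)$, which proves (iii) for small $\rho$.
\end{proof}

A first consequence is
\begin{equation}\label{holder}
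\|\varphi_p-\varphi_q\|_a^2\lesssim|p-q|\qquad(p,q\in X).
\end{equation}
This is trivial unless $|p-q|$ is small. In that case, after changing the signs of both points if necessary, $p=s(\ell_*)$ with $\ell_*$ as in Lemma~\ref{l:chart}, and parts (ii) and (iii) apply.

By Lemma~\ref{l:crude}, $\|\varphi_p-\varphi_q\|_a\ge2^{-CL}$ for $q\ne\pm p$. Also $|p|_\infty\ge\operatorname{arsinh}1$. Distinct points of $X$ are therefore at least $2^{-CL}$ apart, which proves $j_*\lesssim L$.

\subsection{Cancellation within a Cluster}

Along a line, a derivative of a ReLU network is a step function. The following lemma says that a step function with few jumps cannot rise without being visibly non-smooth.

\begin{lemma}\label{l:stair}
Let $I$ be an open interval of length $2t$, and let $F$ be a step function with at most $N\ge1$ jumps in $I$. Let $\chi\in C_c^1(I)$ satisfy $|\chi|+t|\chi'|\lesssim1$. For every real polynomial $P$ of degree at most $l$, where $l\ge1$,
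\[
t\,\Bigl|\int\chi\,dF\Bigr|^2\lesssim N^2\,l^6\,\|F-P\|_{L^2(I)}^2 .
\]
\end{lemma}

\begin{proof}
By scaling, let $I=(-1,1)$, and put $A=\sup_I|P'|$. Markov's inequality for polynomials gives $|P''|\le l^2A$. Hence $|P'|\ge A/2$ on a subinterval of length $1/(2l^2)$. The jumps divide this subinterval into at most $N+1$ pieces. A piece of length $h$ contributes at least $A^2h^3/48$ to $\|F-P\|^2_{L^2(I)}$. By the convexity of $h^3$, we obtain $A\lesssim Nl^3\|F-P\|_{L^2(I)}$. Now use
$\int\chi\,dF=-\int\chi'(F-P)+\int\chi P'$.
\end{proof}

A line meets hyperplanes of all directions, and counting all of them would be too wasteful. We therefore isolate a cluster by a directional Fourier multiplier before applying Lemma~\ref{l:stair}.

Let $w$ be the convolution of the indicator of $[-\frac12,\frac12]$ with the probability density proportional to $\exp(-1/(1-16t^2))$ on $|t|<\frac14$. Then $w$ is even and non-negative, equals $1$ on $[-\frac14,\frac14]$, and is supported in $(-1,1)$. Its integer translates sum to $1$, and it satisfies the Gevrey bounds $|w^{(l)}|\le C^{l+1}(l!)^2$. For $t>0$ and $g\in\mathbb Z^d$, let
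\[
\chi_{t,g}(\theta)=\prod_{k=1}^dw(\theta_k/t-g_k),\qquad B_{t,g}=t\bigl(g+(-1,1)^d\bigr).
\]
A \emph{window of width $t$} is a non-zero product $\chi=\chi_{t,g}\,\chi_{2t,g'}$, indexed by the pair $(g,g')$. Its \emph{box} is $B_{t,g}$, and it is \emph{central} if this box lies in $[-\frac12,\frac12]^d$. The boxes of the windows of a given width have bounded overlap.

\begin{lemma}\label{l:cluster}
Let $U=U_0+\sum_i\mu_iH(z-b_i-m_i\cdot y)$ be a finite sum with arbitrary real parameters, and let $M=|U_0|+\sum_i|\mu_i|$. Put $\theta_i(y)=(b_i+m_i\cdot y,\,m_i)$. For a window $\chi$, let
\[
S_\chi(y)=\sum_i\mu_i\,\chi(\theta_i(y)),\qquad N_\chi(y)=\#\{i:\theta_i(y)\text{ lies in the box of }\chi\}.
\]
Then, for $0<t\le\frac18$ and every integer $k>d$,
\begin{equation}\label{cluster}
\int_{|y|\le1/2}\ \sum_\chi\frac{t\,S_\chi(y)^2}{N_\chi(y)^2}\,dy\lesssim k^{12}\Bigl(\|U\|_{L^2(Z)}^2+4^{-k}t^{-3d}M^2\Bigr).
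\end{equation}
The sum is over the central windows of width $t$, and $0/0$ is read as $0$.
\end{lemma}

\begin{proof}
Each central window has the form $\chi(b,m)=\chi^1(b)\vartheta(m)$, where the slope factor $\vartheta$ is indexed by the last $d-1$ components of $g$ and $g'$. There are $O(t^{-d})$ slope factors, and $\sum_\vartheta\vartheta^2\lesssim1$. Define
\[
U_\vartheta=\sum_i\mu_i\vartheta(m_i)H(z-b_i-m_i\cdot y).
\]
Let $(\eta,\omega)$ be the Fourier variables dual to $(y,z)$, and let $R=C_2k^2$ with $C_2$ large. Let $G_\vartheta$ be obtained from $U_\vartheta$ by applying the multiplier $w(t\omega/R)$ in the variable $z$. We first prove
\begin{equation}\label{high}
\sum_\vartheta\|U_\vartheta-G_\vartheta\|_{L^2(\frac12Z)}^2\lesssim\|U\|_{L^2(Z)}^2+4^{-k}t^{-3d}M^2 .
\end{equation}

For $j\ge1$, put $R_j=2^jR$, and let $K_j$ be the Schwartz function with Fourier transform
\[
\widehat K_j(\eta,\omega)=\vartheta(-\eta/\omega)\bigl(w(t\omega/R_j)-w(2t\omega/R_j)\bigr).
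\]
On its support, $|\eta|\lesssim|\omega|\asymp R_j/t$. The function $\widehat K_j$ is the composition of an outer function, whose derivatives of order $l$ are at most $C^{l+1}(l!)^2$, with the map $(\eta,\omega)\mapsto(-\eta/(t\omega),\,t\omega/R_j)$. On a complex ball of radius $cR_j/k$ about any point of the support, this map is holomorphic and varies by at most $C/k$.

Replace the outer function by its Taylor polynomial of degree $k$. This does not change the derivatives of order $k$ at the center, and the new composition is bounded by $C^k$ on the ball. Cauchy's estimate therefore bounds the derivatives of $\widehat K_j$ of order $k$ by $(Ck^2/R_j)^k$, with $C$ independent of $C_2$. Integration by parts gives
\[
|K_j(y,z)|\lesssim(R_j/t)^d\Bigl(\frac{Ck^2}{R_j|(y,z)|}\Bigr)^k .
\]
For $C_2$ large enough, we conclude that
\begin{equation}\label{tail}
\sum_{j\ge1}\int_{|(y,z)|\ge1/2}|K_j|\lesssim2^{-k}t^{-d}.
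\end{equation}

Convolution with $K_j$ annihilates constants. On a bounded function of $z-m\cdot y$, it acts as the one-dimensional multiplier $\widehat K_j(-\omega m,\omega)$. Summing the telescoping series, we get
\[
\sum_{j\ge1}K_j*U=U_\vartheta-G_\vartheta\quad\text{in }L^2_{\rm loc}(\R^d).
\]
Split $U=U1_Z+U1_{\R^d\setminus Z}$. Since $|U|\le M$, the second part contributes $O(2^{-k}t^{-d}M)$ at each point of $\frac12Z$, by \eqref{tail}. The first part is acted on by the multiplier $\vartheta(-\eta/\omega)(1-w(t\omega/R))$. The squares of these multipliers have bounded sum over $\vartheta$, so Plancherel's theorem yields \eqref{high}.

Now fix $y$ and a central window $\chi=\chi^1\vartheta$, and let $I$ be the first side of its box. The function $G_\vartheta(y,\cdot)$ is $O(M)$ and has spectrum in $|\omega|\le R/t$. By Bernstein's inequality, its $l$th derivative is at most $CM(R/t)^l$. Its Taylor polynomial of degree $\lceil6R\rceil$ at the midpoint of $I$ thus approximates it on $I$ within $O(2^{-k}M)$. The step function $F=U_\vartheta(y,\cdot)$ has at most $N_\chi(y)$ jumps in $I$, and $\int\chi^1dF=S_\chi(y)$. Lemma~\ref{l:stair} gives
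\[
\frac{t\,S_\chi(y)^2}{N_\chi(y)^2}\lesssim k^{12}\Bigl(\|(U_\vartheta-G_\vartheta)(y,\cdot)\|^2_{L^2(I)}+4^{-k}M^2\Bigr).
\]
For each $\vartheta$, the intervals $I$ lie in $[-\frac12,\frac12]$ and have bounded overlap. Summing over the $O(t^{-d})$ windows, integrating in $y$, and using \eqref{high} proves \eqref{cluster}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:frame}}

Write $v=\sum_ic_i\varphi(\ell_i)$. For $p=\pm s(\ell_i)$, put $c_p=c_i$ and $f_p=a(v,\varphi_p)$, so that $2\|v\|_a^2=\sum_{p\in X}c_pf_p$. Define
\[
\epsilon(Q)^2=\sum_{e\in\cD(Q)}a(v,e)^2,\qquad\Sigma^2=\sum_QN(Q)^2\epsilon(Q)^2 .
\]
For a small constant $\rho_1$, the functions $\Theta(p)=\prod_{k=1}^\nu w(p_k/\rho_1-g_k)$, $g\in\mathbb Z^\nu$, form a partition of unity. Only $O(L^\nu)$ of them are non-zero somewhere on $X$. It suffices to prove, for each of these, that
\begin{equation}\label{goal}
A:=\sum_{p\in X}c_p\Theta(p)f_p\qquad\text{satisfies}\qquad A^2\lesssim L^{13}\,\Sigma^2\,\|v\|_a^2 .
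\end{equation}
Indeed, summation then gives $\|v\|_a^2\lesssim L^{\nu+13/2}\,\Sigma\,\|v\|_a$, which is \eqref{frame}.

\medskip\noindent\emph{Step 1: passing to local coordinates.}
Choose $p_*\in X$ with $\Theta(p_*)\ne0$. The sum $A$ is unchanged if $\Theta(p)$ is replaced by $\Theta(-p)$. We may therefore assume $p_*=s(\ell_*)$ with $\ell_*$ as in Lemma~\ref{l:chart}, and use the coordinates of that lemma. For small $\rho_1$, part (iii) shows that
\begin{equation}\label{supp}
\Theta(s(\ell))\ne0\quad\Longrightarrow\quad\ell\text{ is a positive multiple of some }\ell_\theta\text{ with }|\theta|\le\rho/8 .
\end{equation}
From now on, $i$ runs over the neurons with $\partial_z\ell_i\ne0$. For these, $\Gamma_i=\{\ell_{\theta_i}=0\}$ with a unique $\theta_i=(b_i,m_i)$. Put $p_i=s(\ell_{\theta_i})\in X$. The remaining neurons do not depend on $z$, so
\[
U:=\sqrt E\,\partial_z(v/\beta)=U_0+\sum_i\mu_iH(\ell_{\theta_i}),\qquad\mu_i=\frac{\sqrt E\,c_i}{\|\psi_{\theta_i}\|_a},
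\]
with a constant $U_0$. Lemma~\ref{l:chart}(i) and Lemma~\ref{l:crude} give
\begin{equation}\label{UM}
\|U\|_{L^2(Z)}\lesssim\|v\|_a,\qquad|U_0|+\sum_i|\mu_i|\le2^{CL}\|v\|_a .
\end{equation}
Set $W(\theta)=\Theta(s(\ell_\theta))\|\psi_\theta\|_a/\sqrt E$ for $|\theta|\le\rho$, and $W(\theta)=0$ otherwise. By \eqref{supp} and Lemma~\ref{l:chart}(ii), $W$ is bounded and supported in $|\theta|\le\rho/8$, and
\[
|W(\theta)-W(\theta')|\lesssim|\theta-\theta'|^{1/2},\qquad A=\sum_i\mu_iW(\theta_i)f_{p_i}.
\]

\medskip\noindent\emph{Step 2: telescoping over the levels.}
Fix $y$ with $|y|\le\frac12$. The shear $\theta_i\mapsto\theta_i(y)$ and its inverse have norm at most $3/2$. Let $t_j=2^{-j}t_0$. By Lemma~\ref{l:chart}(ii), the constant $t_0\le\frac18$ can be chosen so small that, for $j\ge0$,
\begin{equation}\label{near}
W(\theta_i)\ne0\ \text{ and }\ |\theta_l(y)-\theta_i(y)|_\infty\le6t_j
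\quad\Longrightarrow\quad|p_l-p_i|_\infty\le2^{-j-1}.
\end{equation}
We also require $6t_0\le\frac14$. If $W(\theta_i)\neq0$, all points within $6t_0$ of $\theta_i(y)$ in the maximum norm then lie in $[-\frac12,\frac12]^d$.

For $0\le j\le j_*$ and each box $B_{t_j,g}$ containing some $\theta_i(y)$, select one such index $i=i(j,g)$. Let $Q(j,g)$ be the cell of level $j$ containing $p_i$, and set
\[
F_{j,g}=W(\theta_i)\,f_{p(Q(j,g))}.
\]
Set $F_{j,g}=0$ for all other boxes, and for $j=-1$. Define $F_j=\sum_gF_{j,g}\chi_{t_j,g}$.

We claim that $F_{j_*}(\theta_l(y))=W(\theta_l)f_{p_l}$ for every $l$. Let $\theta_l(y)\in B_{t_{j_*},g}$ and $i=i(j_*,g)$. Either $W(\theta_i)=W(\theta_l)=0$, or \eqref{near} and the choice of $j_*$ force $i=l$ and $p(Q(j_*,g))=p_l$. In both cases $F_{j_*,g}=W(\theta_l)f_{p_l}$, which proves the claim. Since the $\chi_{t,g}$ sum to $1$, it follows that
\begin{equation}\label{tele}
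A=\sum_{j=0}^{j_*}\sum_i\mu_i(F_j-F_{j-1})(\theta_i(y))
=\sum_{j=0}^{j_*}\sum_{g,g'}(F_{j,g}-F_{j-1,g'})\,S_\chi(y),
\end{equation}
where $\chi=\chi_{t_j,g}\,\chi_{2t_j,g'}$.

\medskip\noindent\emph{Step 3: estimating the terms.}
Consider a non-zero term of \eqref{tele} with $j\ge1$. The boxes $B_{t_j,g}$ and $B_{2t_j,g'}$ share a point $\theta_l(y)$. Hence $i=i(j,g)$ and $i'=i(j-1,g')$ are defined, and $W$ is non-zero at $\theta_i$ or at $\theta_{i'}$. The union of the two boxes has diameter at most $6t_j$ in the maximum norm. Thus $\chi$ is central and, by \eqref{near},
\begin{equation}\label{near2}
|p_l-p_i|_\infty\le2^{-j}\quad\text{whenever $\theta_l(y)$ lies in either box.}
\end{equation}
Let $Q=Q(j,g)$. The representative of $Q(j-1,g')$ is also the representative of one of its subcells $Q'$ of level $j$. By \eqref{near2} with $l=i'$, we have $Q'\sim Q$. Using \eqref{holder} and the properties of $W$, we obtain
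\begin{equation}\label{jump}
|F_{j,g}-F_{j-1,g'}|\le|W(\theta_i)-W(\theta_{i'})|\,|f_{p(Q)}|+|W(\theta_{i'})|\,|f_{p(Q)}-f_{p(Q')}|\lesssim t_j^{1/2}\epsilon(Q).
\end{equation}
For a non-zero term with $j=0$, we have $W(\theta_i)\ne0$. Again $\chi$ is central and \eqref{near2} holds. The final bound in \eqref{jump} also holds, because $t_0$ is a constant.

Assign the window $\chi$ to the cell $Q$. By \eqref{near2}, every index counted by $N_\chi(y)$ gives a point $p_l$ counted by $N(Q)$. Each index is counted by boundedly many windows of width $t_j$. Hence the windows assigned to $Q$ satisfy
\[
\sum_\chi N_\chi(y)^2\le\Bigl(\sum_\chi N_\chi(y)\Bigr)^2\lesssim N(Q)^2 .
\]
Combining this with \eqref{tele}, \eqref{jump}, and the Cauchy--Schwarz inequality gives
\[
A^2\lesssim\Sigma^2\sum_{j=0}^{j_*}\ \sum_{\chi\text{ central of width }t_j}\frac{t_jS_\chi(y)^2}{N_\chi(y)^2}.
\]
Neither $A$ nor $\Sigma$ depends on $y$. Integrate over $|y|\le\frac12$, and apply Lemma~\ref{l:cluster} with $k$ a large constant multiple of $L$. By \eqref{UM} and $t_j\ge2^{-CL}$, each of the $O(L)$ levels contributes $O(L^{12}\|v\|_a^2)$. This proves \eqref{goal}, and with it the theorem. \qed

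\section{An Accelerated Gauss--Seidel Method}\label{s:method}

Let $\cD$ be the concatenation of all lists $\cD(Q)$ and of an $a$-orthonormal basis of $V_0$. Give the members of $\cD(Q)$ the weight $N(Q)$, and the basis vectors the weight $1$. Dividing by the total weight, which is $O(nL)$, defines probabilities $\pi_e$ on $\cD$. Since $V$ is the orthogonal sum of $V_0$ and $\Pi V$, Theorem~\ref{t:frame} gives
\begin{equation}\label{alpha}
\sum_{e\in\cD}\pi_e^2\,a(v,e)^2\ge(2\alpha)^2\|v\|_a^2\quad(v\in V),\qquad\alpha=\frac{c}{nL^{\nu+8}},
\end{equation}
for a small constant $c$. We identify functions with their linear parameters. Each $e\in\cD$ then has at most $d+3$ non-zero entries.

The following lemma is a version of the known theory of accelerated coordinate descent \cite{AQRY,LS,NS}. We include a proof, with a potential function of the type used in \cite{GHRS}, because the directions here are linearly dependent.

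\begin{lemma}\label{l:acc}
In a finite-dimensional inner product space, let unit vectors $e$ and probabilities $\pi_e$ satisfy $\sum_e\pi_e^2\langle v,e\rangle^2\ge\alpha^2\|v\|^2$ for all $v$, where $0<\alpha<1$. Given a target $\bc^*$, start from $\bc=\bd=0$. In each step draw $e$ independently with probability $\pi_e$, and set
\begin{equation}\label{step}
\begin{gathered}
\by=\frac{\bc+\alpha\bd}{1+\alpha},\qquad\bz=\frac{\bd+\alpha\bc}{1+\alpha},\qquad g=\langle\by-\bc^*,e\rangle,\\
\bc^+=\by-g\,e,\qquad\bd^+=\bz-\frac{\pi_e}{\alpha}\,g\,e .
\end{gathered}
\end{equation}
After $k$ steps, $\E\|\bc-\bc^*\|^2\le2(1-\alpha)^k\|\bc^*\|^2$.
\end{lemma}

\begin{proof}
Subtract $\bc^*$ from all iterates, so that $g=\langle\by,e\rangle$. Let $Sv=\sum_e\pi_e^2\langle v,e\rangle e$ and $\|v\|_*^2=\langle v,S^{-1}v\rangle$. Then $\alpha\|v\|_*\le\|v\|$. Also $\pi_e\|e\|_*\le1$, because $S$ dominates each of its summands. Conditionally on the current iterates, $\E(\pi_ege)=S\by$, and hence
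\[
\E\|\bc^+\|^2=\|\by\|^2-\E g^2,\qquad
\alpha^2\E\|\bd^+\|_*^2\le\alpha^2\|\bz\|_*^2-2\alpha\langle\by,\bz\rangle+\E g^2 .
\]
We have $\bz=(1-\alpha)\bd+\alpha\by$, so convexity gives $\alpha^2\|\bz\|_*^2\le(1-\alpha)\alpha^2\|\bd\|_*^2+\alpha\|\by\|^2$. We also have $\alpha\bz=\by-(1-\alpha)\bc$. Therefore
\begin{align*}
\E\bigl(\|\bc^+\|^2+\alpha^2\|\bd^+\|_*^2\bigr)
&\le(1-\alpha)\bigl(2\langle\by,\bc\rangle-\|\by\|^2+\alpha^2\|\bd\|_*^2\bigr)\\
&\le(1-\alpha)\bigl(\|\bc\|^2+\alpha^2\|\bd\|_*^2\bigr).
\end{align*}
The initial value of the last bracket is at most $2\|\bc^*\|^2$.
\end{proof}

The averages in \eqref{step} involve full vectors, but they need not be formed \cite{LS}. Put $\varrho=(1-\alpha)/(1+\alpha)$. If $\bc=\bp+\varrho^k\bq$ and $\bd=\bp-\varrho^k\bq$, then $\by=\bp+\varrho^{k+1}\bq$ and $\bz=\bp-\varrho^{k+1}\bq$. Thus a step changes $\bp$ and $\bq$ only by multiples of $e$. Algorithm~\ref{alg} is \eqref{step} in this form, for the inner product given by $\widetilde\cA$.

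\begin{algorithm}[ht]
\caption{Accelerated Gauss--Seidel method for \eqref{system}}\label{alg}
\begin{algorithmic}
\REQUIRE Non-linear parameters $\ell_1,\dots,\ell_n$, right-hand side $\cF$, tolerance $\delta$
\ENSURE Linear parameters $\bc$
\STATE Compute $T_1,T_2$ in \eqref{fact} with $B=\lceil C_3(L+\log\delta^{-1})\rceil$
\STATE Build $\cD$ and the probabilities $\pi_e$, and rescale each $e$ so that $e^T\widetilde\cA e=1$
\STATE $\bp\leftarrow0$,\quad $\bq\leftarrow0$,\quad $k_*\leftarrow\lceil2\alpha^{-1}\ln(4/\delta)\rceil$
\FOR{$k=1,\dots,k_*$}
\STATE Draw $e\in\cD$ with probability $\pi_e$
\STATE $g\leftarrow(T_1^Te)^T\bigl(T_2^T\bp+\varrho^kT_2^T\bq\bigr)-e^T\cF$
\STATE $\bp\leftarrow\bp-\frac12(1+\pi_e/\alpha)\,g\,e$,\quad $\bq\leftarrow\bq-\frac12(1-\pi_e/\alpha)\,\varrho^{-k}g\,e$
\STATE Update the stored vectors $T_2^T\bp$ and $T_2^T\bq$
\ENDFOR
\STATE $\bc\leftarrow\bp+\varrho^{k_*}\bq$
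\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\tilde a$ be the bilinear form on $V$ with matrix $\widetilde\cA$, and put $\varepsilon=\alpha\delta/8$. By Lemma~\ref{l:crude} and $n\le2^{CL}$, a sufficiently large constant $C_3$ ensures
\[
|\tilde a(v,v')-a(v,v')|\le\varepsilon\|v\|_a\|v'\|_a\qquad(v,v'\in V).
\]
In particular, $\tilde a$ is an inner product. Since $\sum_e\pi_e^2\le1$, \eqref{alpha} and the triangle inequality show that the rescaled directions satisfy
\[
\Bigl(\sum_e\pi_e^2\,\tilde a(v,e)^2\Bigr)^{1/2}\ge\frac{2\alpha-\varepsilon}{1+\varepsilon}\,\|v\|_{\tilde a}\ge\alpha\|v\|_{\tilde a}.
\]
Let $u^*\in V$ have parameters $\widetilde\cA^{-1}\cF$. Testing the identity $\tilde a(u^*-u_n,v)=(a-\tilde a)(u_n,v)$ with $v=u^*-u_n$ gives $\|u^*-u_n\|_a\le2\varepsilon\|u_n\|_a$. Lemma~\ref{l:acc}, with target $u^*$, now yields
\[
\bigl(\E\|\tilde u_n-u_n\|_a^2\bigr)^{1/2}\le\bigl(2(1-\alpha)^{k_*/2}+2\varepsilon\bigr)\|u_n\|_a\le\delta\|u_n\|_a .
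\]

It remains to count operations. The factors $T_1,T_2$ cost $nB^C$ operations, including sorting their column labels. Each $\varphi(\ell_i)$ and $s(\ell_i)$ costs $O(1)$ operations. On each of the $O(L)$ levels, the cells, their neighbors, and their counts are found by sorting. Thus $\cD$, which has $O(nL)$ members, is built in $nB^C$ operations. In one step, $e$ is drawn by binary search, and only the at most $d+3$ rows of $T_1$ and $T_2$ in its support are used. A step therefore costs $B^C$ operations, and there are $O(nL^{\nu+8}\log\delta^{-1})$ steps.
\end{proof}

\subsection{Moving the Hyperplanes}

A block method such as that of \cite{CDFH2} alternates between the linear and the non-linear parameters. Theorem~\ref{t:main} applies to every linear step, wherever the hyperplanes have moved. The factorization also makes the energy cheap to evaluate during the non-linear step.

\begin{corollary}\label{c:move}
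Let $B\ge L$. The energy $J(v)$ of a network $v\in V$ with linear parameters $\bc$ can be computed within $2^{-B}|\bc|_1^2$ in $nB^C$ operations. After one neuron is inserted, deleted, or replaced by another with $L$-bit parameters, this value can be updated in $B^C$ operations.
\end{corollary}

\begin{proof}
Use $\frac12(T_1^T\bc)^T(T_2^T\bc)-\cF^T\bc$, and keep $T_1^T\bc$ and $T_2^T\bc$ in search trees indexed by the labels. By Theorem~\ref{t:fact}, whose proof allows any pair of $L$-bit affine functions, one neuron affects at most $B^C$ entries of these vectors.
\end{proof}

In particular, one trial point of a line search, or the full set of difference quotients of $J$ in the non-linear parameters, has nearly linear cost.

\section{Work and Accuracy}\label{s:work}

We use the following case of \cite[Theorem 2.2]{LMXapprox}. Suppose that every point of the unit sphere $S^d$ is within distance $h$ of one of the normalized coefficient vectors of $\ell_1,\dots,\ell_n$. Then every $g\in H^{(d+3)/2}(\Omega)$ satisfies
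\begin{equation}\label{approx}
\inf_{c_1,\dots,c_n}\Bigl\|g-\sum_ic_i\sigma(\ell_i)\Bigr\|_{H^1(\Omega)}\lesssim h^{(d+1)/2}\|g\|_{H^{(d+3)/2}(\Omega)} .
\end{equation}
Theorem~\ref{t:main} turns this bound on the number of neurons into a bound on the work.

\begin{corollary}\label{c:work}
Suppose that the solution of \eqref{pde} satisfies $u/\beta\in H^{(d+3)/2}(\Omega)$. For $0<\tau<1/2$, one can compute a shallow Ritz trial function $\tilde u_n$ with
\[
\bigl(\E\|u-\tilde u_n\|_a^2\bigr)^{1/2}\lesssim\tau\,\|u/\beta\|_{H^{(d+3)/2}(\Omega)}
\]
in $O\bigl(\tau^{-2d/(d+1)}(\log\tau^{-1})^C\bigr)$ operations.
\end{corollary}

\begin{proof}
Let $M=\lceil\tau^{-2/(d+1)}\rceil$, and take all integer coefficient vectors in $\R^{d+1}$ of maximum norm $M$. Then $n\lesssim M^d$, $L\lesssim\log M$, and $h\lesssim1/M$. Deleting redundant neurons does not change $V$. The function $u_n$ is the best approximation of $u$ from $V$ in the energy norm, and multiplication by $\beta$ is bounded on $H^1(\Omega)$. Hence \eqref{approx} with $g=u/\beta$ bounds $\|u-u_n\|_a$ as required. Compute $\cF$ in $O(n)$ operations, and apply Theorem~\ref{t:main} with $\delta=\tau$.
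\end{proof}

The exponent $2d/(d+1)$ is less than $2$ in every dimension. Linear finite elements on quasi-uniform meshes converge with order one in the energy norm, so they generally need on the order of $\tau^{-d}$ unknowns, whichever solver is used. In three dimensions, the comparison is $\tau^{-3/2}$ against $\tau^{-3}$. Finite elements can match the exponent of Corollary~\ref{c:work} by using higher polynomial degree.

\section{Discussion and Conclusion}

The fast solvability of the shallow Ritz system, found in \cite{CDFH1,CDFH2} for an interval, persists up to logarithmic factors on convex polytopes of every fixed dimension. The one-dimensional structure reappears twice. On the edges of a triangulation it gives a sparse factorization. On lines crossing a cluster of hyperplanes it gives a lower bound for the energy. Neither argument needs the hyperplanes to be well distributed.

Theorem~\ref{t:main} is an asymptotic statement in exact arithmetic. Its constants and logarithmic exponents grow with the dimension, the number of vertices, and the degrees of the coefficients, and the method has not been tested numerically. The constants also depend on the equivalence between the energy norm and the $H^1$ norm. They are therefore not claimed to be uniform for singularly perturbed problems or as $\gamma\to\infty$. For least-squares approximation, Theorem~\ref{t:fact} gives fast multiplication by the mass matrix, but fast inversion of the mass matrix alone is not proved here. Finally, Corollary~\ref{c:move} bounds the cost of moving the hyperplanes; whether a block method moves them to nearly optimal positions when $d\ge2$ is a separate question.

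\end{document}
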